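\documentclass{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Optimal Azuma Inequality for Martingales\\ with Subgaussian Tails on a Sliding Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Let $Z_1,\ldots,Z_T$ be a martingale difference sequence, so that
$\E[Z_t|Z_1,\ldots,Z_{t-1}]=0$, and let $S$ be its sum. Fix $b\geq1$ and $c>0$.
For $1\le k\le T$, we say that the sequence has \emph{subgaussian tails with
window $k$} if for all $t$ and $a>0$,
\begin{equation}\label{eq:window}
\max\{\Pr(Z_t>a\mid\mathcal G_t),\ \Pr(Z_t<-a\mid\mathcal G_t)\}\le be^{-ca^2},
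\qquad \mathcal G_t=\sigma(Z_i:\ t-k<i<t).
\end{equation}
The case $k=T$, in which we condition on the entire past, is covered by the
following variant of Azuma's inequality.

\begin{theorem}[Shamir \cite{Sh}]\label{thm:shamir}
If \eqref{eq:window} holds with $k=T$ and $b>1$, then
$S\le\sqrt{28bT\log(1/\delta)/c}$ with probability at least $1-\delta$.
\end{theorem}

How much of this conditioning can be dropped? Some of it is needed. For $k=1$,
the tail bound is unconditional, and Fan, Grama and Liu \cite{FGL}, extending
work of Lesigne and Voln\'y \cite{LV}, showed that $\Pr(S>\alpha T)$ is then
$\exp(-\Theta(\sqrt T))$ in the worst case. We know of no earlier work on the
windows in between. In this note we find the best possible inequality for every
$k$, by constructing examples and proving upper bounds that match them.

From now on we rescale so that $c=1$, and write $\ell=\log(1/\delta)$. Let
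$D=D(T,k,\ell)$ be the least number such that $\Pr(S>D)\le e^{-\ell}$ for every
martingale difference sequence satisfying \eqref{eq:window}.

\begin{theorem}[Optimal Rate for Every Window]\label{thm:rate}
For all $1\le k\le T$ and $6\le\ell\le T$, up to factors depending only on $b$,
\[
D\asymp\sqrt{\ell\left(T+\frac{T\ell}{k}+\min\left\{\ell^2,\frac{T^2}{k}\right\}\right)}.
\]
\end{theorem}

Thus, as long as $\ell=O(\sqrt T)$, the rate of \thmref{thm:shamir} survives if
and only if $k=\Omega(\log(1/\delta))$. Once $\ell/\sqrt T\to\infty$, it
survives if and only if $k=\Omega(T)$.

We can also identify the leading constants. Put $L=\log(2b)$ and $\beta=L+1$.
Let $\nu$ be the law of $W=\epsilon\sqrt{L+\xi}$, where $\epsilon$ is a uniform
sign and $\xi$ is an independent standard exponential variable. Then
$\Pr(W>a)=\min\{1/2,be^{-a^2}\}$ for $a>0$, and $\E[W^2]=\beta$. Let
$\Lambda(\lambda)=\log\E[e^{\lambda W}]$, with Legendre transform $\Lambda^*$.
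For $v\ge0$, define $\gamma(v),y(v)\ge0$ by
\[
\Lambda^*(\gamma(v))=v,\qquad y(v)-\log(1+y(v))=v.
\]
We write $f\ll g$ for $f=o(g)$.

\begin{theorem}[Optimal Constants]\label{thm:const}
Fix $b$, and let $T,\ell\to\infty$ with $\ell\le T$ and with $k$ allowed to vary. Then
\[
D\sim\begin{cases}
\sqrt{T\left(2L\ell+k\,y(\ell/k)^2\right)}&\text{if }\ \ell\ll\max\{\sqrt T,T/k\},\\[2pt]
\frac23\,\ell^{3/2}&\text{if }\ \max\{\sqrt T,T/k\}\ll\ell\ll T/\sqrt k,\\[2pt]
T\gamma(\ell/k)&\text{if }\ T/\sqrt k\ll\ell\ \text{ and }\ k\ll T.
\end{cases}
\]
\end{theorem}

Outside these ranges, in particular on the boundaries between them, we determine
$D$ only up to the constant factors of \thmref{thm:rate}.

\begin{corollary}\label{cor:ld}
Fix $\alpha>0$, and let $p$ be the supremum of $\Pr(S>\alpha T)$ under
\eqref{eq:window}. As $T\to\infty$,
\[
-\log p\sim\begin{cases}
\alpha\sqrt{kT}&\text{if }\ k\ll T^{1/3},\\
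(3\alpha T/2)^{2/3}&\text{if }\ T^{1/3}\ll k\ll T^{2/3},\\
k\Lambda^*(\alpha)&\text{if }\ T^{2/3}\ll k\ll T.
\end{cases}
\]
\end{corollary}

The middle line is a plateau: between $T^{1/3}$ and $T^{2/3}$, lengthening the
window does not even improve the leading constant in the exponent. The example
behind it is a martingale which, on a rare event, drifts upwards and pays for
the drift with a small risk of a crash. No single window reveals this. In fact,
in our examples for \thmref{thm:rate} and for the first two cases of
\thmref{thm:const}, any $k$ consecutive terms are exactly i.i.d.\ with law $\nu$.

The constant appears to be new even for $k=1$. There, the bound of \cite{FGL}
gives $-\log p\ge(1/4-o(1))\alpha\sqrt T$, and their example gives
$-\log p\le3\sqrt T$ for $\alpha=1$. Optimizing over the exponent in Rio's
moment inequality \cite{Rio} raises $1/4$ to $\sqrt{2/e}$. By
Corollary~\ref{cor:ld}, the true constant is $1$.

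The threshold $\log(1/\delta)$ recalls the Chernoff bounds for $k$-wise
independent variables \cite{SSS}, where the hypothesis concerns all sets of $k$
indices. Among our tools, the comparison with $W$ in \lemref{lem:block} is a
convex order argument of the kind developed in \cite{DP,KC}. Bounding a mean by
a relative entropy, one step at a time, is the idea of Marton's transportation
method \cite[Ch.~8]{BLM}. For $k=1$, the periodic example in
\lemref{lem:periodic} is essentially that of \cite{FGL}.

\subsection*{Proof of \thmref{thm:rate}}

We need two lemmas for the upper bound and four for the examples. First we
record some facts about $\gamma$ and $y$. Both are increasing and concave, and
vanish at $0$. We have
$\gamma(v)=\inf_{\lambda>0}(v+\Lambda(\lambda))/\lambda$. Since
$\E[W^{2j}]\le j!\beta^j\le(2j-1)!!\beta^j$, we get
$\Lambda(\lambda)\le\beta\lambda^2/2$, and so $\gamma(v)\le\sqrt{2\beta v}$.
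Also, $y(v)\sim\sqrt{2v}$ as $v\to0$, and $y(v)\sim v$ as $v\to\infty$. From
$\log(1+y)\le2(\sqrt{1+y}-1)$ we get $(\sqrt{1+y(v)}-1)^2\le v$, hence
\begin{equation}\label{eq:y}
\sqrt{\beta+y(v)}\le\sqrt\beta+\sqrt v.
\end{equation}
Finally, let $V(s)=\beta+y(s/k)$. Since $(1+y)\,dv=y\,dy$,
\begin{equation}\label{eq:G}
G^2:=2T\int_0^\ell V(s)\,ds=T\left(2L\ell+k\,y(\ell/k)^2\right)\asymp T\ell+\frac{T\ell^2}{k}.
\end{equation}

\begin{lemma}\label{lem:block}
Assume \eqref{eq:window}. Let $B$ be a set of $r\le k$ consecutive indices, and
let $N\ge0$ be a bounded random variable with $\E[N]=1$ and $\E[N\log N]\le s$. Then
\[
\E\Big[N\sum_{t\in B}Z_t\Big]\le r\gamma(s/r),\qquad
\E\Big[N\sum_{t\in B}Z_t^2\Big]\le r(\beta+y(s/r)).
\]
\end{lemma}
\begin{proof}
Let $X$ have the conditional law of $Z_t$, $t\in B$, given the earlier terms in
$B$. By the tower property, $X$ has mean zero and both its tails are at most
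$be^{-a^2}$. So $X^2$ is stochastically dominated by $W^2$, and
$\E[e^{\theta X^2}]\le e^{\theta L}/(1-\theta)$ for $0<\theta<1$.

Let $q$ be the affine function agreeing with $e^{\lambda z}$ at $z=\pm\sqrt L$,
and let $f(z)=(e^{\lambda z}-q(z))_+$. This function vanishes on
$[-\sqrt L,\sqrt L]$ and increases away from that interval, where the tails of
$W$ dominate those of $X$. Therefore
\[
\E[e^{\lambda X}]\le q(0)+\E[f(X)]\le q(0)+\E[f(W)]=e^{\Lambda(\lambda)}.
\]
Iterate these two bounds over $B$, and use the entropy inequality
$\E[NY]\le s+\log\E[e^Y]$. The two expectations in the lemma are then at most
$(s+r\Lambda(\lambda))/\lambda$ and $rL+(s-r\log(1-\theta))/\theta$. It remains
to optimize over $\lambda>0$, and to take $\theta=y/(1+y)$ with $y=y(s/r)$
(or $\theta\to0$ if $s=0$).
\end{proof}

\begin{lemma}\label{lem:upper}
For all $1\le k\le T$ and $\ell\ge1$,
\[
D\le\lceil T/k\rceil\,k\,\gamma(\ell/k)\qquad\text{and}\qquad
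D\le G+\tfrac23\ell^{3/2}+5\ell\sqrt{\beta+\log T}.
\]
\end{lemma}
\begin{proof}
If $\Pr(S>x)>e^{-\ell}$, then $N=\mathbf 1\{S>x\}/\Pr(S>x)$ satisfies
$0\le N\le e^\ell$, $\E[N]=1$ and $x<\E[NS]$. So it suffices to bound $\E[NS]$.
Summing \lemref{lem:block} over $\lceil T/k\rceil$ blocks gives the first bound,
since $r\gamma(\ell/r)$ increases with $r$.

For the second, let $N_t=\E[N|Z_1,\ldots,Z_t]$ and $I_t=\E[N_t\log N_t]$, so
that $0=I_0\le\cdots\le I_T\le\ell$. Put $u_t=N_t/N_{t-1}$, with $0/0=1$, and
$\phi(u)=u\log u-u+1$. Then $\E[N_{t-1}\phi(u_t)]=I_t-I_{t-1}$. For all $u\ge0$,
\[
|u-1|\le\sqrt{2u\phi(u)}+\phi(u)\mathbf 1\{u<1\}.
\]
For $u\ge1$ this holds because $\phi''\ge1/u$ on $[1,u]$. For $u=e^{-s}<1$, it
holds because $1-u-\phi(u)=us$ and $\phi(u)=u(e^s-1-s)\ge us^2/2$. The case
$u=0$ is clear.

The martingale property gives $\E[NZ_t]=\E[N_{t-1}(u_t-1)Z_t]$. Writing
$\rho_t=N_{t-1}\phi(u_t)\mathbf 1\{u_t<1\}$ and using Cauchy--Schwarz, we get
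\begin{equation}\label{eq:split}
\E[NS]\le\sum_t\sqrt{2(I_t-I_{t-1})\E[N_tZ_t^2]}+\sum_t\E[\rho_t|Z_t|].
\end{equation}

\emph{The first sum.} Divide the indices into consecutive blocks
$B_1,B_2,\ldots$, all of size $k$ except that $B_1$ may be shorter. Let $s_0=0$,
let $s_j$ be the value of $I_t$ at the end of $B_j$, and let
$\sigma_j^2=\sum_{t\in B_j}\E[N_tZ_t^2]$. Apply \lemref{lem:block} to
$N_{\max B_j}$. It gives $\sigma_j\le\sqrt{kV(s_j)}$ for $j\ge2$, and, with
\eqref{eq:y}, $\sigma_1\le\sqrt{|B_1|\beta}+\sqrt\ell$. Hence
$\sigma_j\le\sqrt{|B_j|V(s_{j-1})}+\Delta_j$, where $\Delta_j\ge0$ and
\[
\sum_j\Delta_j\le\sqrt\ell+\sqrt k\big(\sqrt{V(\ell)}-\sqrt\beta\big)\le2\sqrt\ell.
\]
By Cauchy--Schwarz within the blocks and then across them, the first sum is at most
\[
\sum_j\sigma_j\sqrt{2(s_j-s_{j-1})}
\le\Big(2T\sum_j(s_j-s_{j-1})V(s_{j-1})\Big)^{1/2}+2\sqrt2\,\ell
\le G+2\sqrt2\,\ell.
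\]

\emph{The second sum.} Note that $\rho_t\le N_{t-1}$ and
$\sum_t\E[\rho_t]\le\ell$. Define
\[
g(n)=\sqrt{\log\max\{n,1\}},\qquad K=\beta+\log T,\qquad
Y_t=\big(Z_t^2-g(N_{t-1})^2-K\big)_+,
\]
so that $|Z_t|\le g(N_{t-1})+\sqrt{K+Y_t}$. Splitting according to the integer
part of $g(N_{t-1})^2$ and using $\Pr(Z_t^2>v)\le e^{L-v}$, we find
\[
\E[\rho_tY_t]\le\sum_{i=0}^{\lfloor\ell\rfloor}e^{i+1}\E[(Z_t^2-i-K)_+]\le\frac{\ell+1}{T}.
\]
By Cauchy--Schwarz, $\sum_t\E[\rho_t\sqrt{K+Y_t}]\le\ell\sqrt{K+2}$.

Next, let $\Psi$ be the convex function with $\Psi(0)=0$ and
$\Psi'=\frac23g^3$. Then $\Psi''(n)=g(n)/n$, $\Psi(1)=0$ and
$\Psi(n)\le\frac23ng(n)^3$. The variables
\[
F_t=\Psi(N_t)-\Psi(N_{t-1})-\Psi'(N_{t-1})(N_t-N_{t-1})
\]
are nonnegative, and $\sum_t\E[F_t]=\E[\Psi(N)]\le\frac23\ell^{3/2}$. When
$u_t<1$, Taylor's formula gives
\[
F_t=N_{t-1}\int_0^1(1-u_t/v)_+\,g(N_{t-1}v)\,dv.
\]
Here $g(N_{t-1}v)\ge g(N_{t-1})-\sqrt{\log(1/v)}$. The weight $(1-u_t/v)_+$ is
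nondecreasing in $v$ and has integral $\phi(u_t)$, while $\sqrt{\log(1/v)}$ is
decreasing and has integral less than $1$. By Chebyshev's integral inequality,
$F_t\ge\rho_t(g(N_{t-1})-1)$. This is also true when $u_t\ge1$, since then
$\rho_t=0$. Thus $\sum_t\E[\rho_tg(N_{t-1})]\le\frac23\ell^{3/2}+\ell$.

Substitute these bounds in \eqref{eq:split}. The lemma follows because
$2\sqrt2+1+\sqrt{K+2}\le5\sqrt K$ for $K\ge1+\log2$.
\end{proof}

We now build the examples. For a law on any $\R^n$, $S$ denotes the sum of the
coordinates. Call the law \emph{fair} if its coordinates form a martingale
difference sequence, and \emph{locally i.i.d.}\ if any $k$ or fewer consecutive
coordinates are independent with law $\nu$. A locally i.i.d.\ law satisfies
\eqref{eq:window}.

The \emph{periodic law} on $\R^n$ is that of
$(\epsilon_tA_{t\bmod k})_{t\le n}$, where $A_0,\ldots,A_{k-1}$ are copies of
$|W|$, the $\epsilon_t$ are uniform signs, and all are independent. It is fair
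and locally i.i.d.

\begin{lemma}\label{lem:periodic}
For $6\le\ell\le T$, the periodic law on $\R^T$ has
$S\ge\sqrt{T\ell(L+\ell/(2k))/96}$ with probability greater than $e^{-\ell}$.
Moreover, $\nu^m(S\ge\sqrt{mh}/12)\ge e^{-h}$ for all $m\ge1$ and $h\ge6$.
\end{lemma}
\begin{proof}
With probability $e^{-\ell/2}$, every $A_i$ is at least $a=\sqrt{L+\ell/(2k)}$.
Condition on such values, and split the indices into
$j=\lfloor\ell/6\rfloor\ge\ell/12$ groups of size at least $T/(2j)$. By the
Paley--Zygmund inequality and symmetry, a weighted sum of independent signs is
at least half its standard deviation with probability at least $3/32>e^{-3}$.
So with conditional probability greater than $e^{-\ell/2}$ this happens in every
group, and then $S\ge a\sqrt{jT/8}$.

For $h\le m$, the second claim follows by taking $k=T=m$, since $L>2/3$. For
$h>m$ we have $\Pr(W\ge\sqrt{h/m})\ge e^{-h/m}$, and so
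\begin{equation}\label{eq:far}
\nu^m(S\ge\sqrt{mh})\ge e^{-h}\qquad(h>m).
\end{equation}
This completes the proof.
\end{proof}

The next lemma hides a run of atypical behavior inside a locally i.i.d.\
martingale. The longer the run has lasted, the rarer it is, and the more
atypical its next stage is allowed to be.

\begin{lemma}\label{lem:hide}
Let $0<s_0\le\cdots\le s_J\le\ell-1$. For $j=1,\ldots,J$, let $P_j$ and $R_j$ be
fair laws on $\R^{n_j}$ such that $P_j$ is locally i.i.d.\ and
\[
R_j\le e^{s_{j-1}}P_j,\qquad R_j(S\ge x_j)\ge e^{-(s_j-s_{j-1})}.
\]
If $\sum_j(n_j+k)\le T$, then some fair, locally i.i.d.\ law on $\R^T$ has
$S\ge\sum_jx_j$ with probability greater than $e^{-\ell}$. In particular,
$D\ge\sum_jx_j$.
\end{lemma}
\begin{proof}
The measure $R_j'=(P_j-e^{-s_{j-1}}R_j)/(1-e^{-s_{j-1}})$ is a probability law.
It is fair, because fairness is linear in the law: it says that
$z_tf(z_1,\ldots,z_{t-1})$ has integral zero for all $t$ and all bounded
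measurable $f$.

We generate $J$ segments in order, along with events
$H_0\supseteq\cdots\supseteq H_J$ such that $\Pr(H_j)=e^{-s_j}$. The event $H_0$
is decided by a biased coin. Given everything so far, draw segment $j$ from
$R_j$ if $H_{j-1}$ occurs, and from $R_j'$ otherwise. Its unconditional law is
then $P_j$. Let $H_j$ be the event that $H_{j-1}$ occurs, the sum of segment $j$
is at least $x_j$, and a fresh coin lands heads. We choose the bias of this coin
so that $\Pr(H_j)=e^{-s_j}$.

Insert $k$ copies of $W$ after each segment, and further copies at the end to
reach length $T$, all independent of each other and of everything else. Given
all that precedes it, each segment has a fair law, so the whole sequence is
fair. Any $k$ consecutive indices meet at most one segment, so it is locally
i.i.d. With probability at least $e^{-s_J}/2>e^{-\ell}$, the event $H_J$ occurs
and the inserted terms have a nonnegative sum.
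\end{proof}

The following lemma constructs the martingale that trades drift against the
risk of a crash.

\begin{lemma}\label{lem:crash}
Let $x>0$ satisfy $\nu^m(S\ge x)\ge e^{-h}$, and put
$\bar x=x+3\sqrt{\beta m}$. For every integer $M\ge1$ and every $w\ge1$, there
is a fair law $R$ on $\R^{Mm}$, viewed as $M$ pieces of length $m$, such that
\[
R(S\ge Mx)\ge\exp(-M\bar x/\sqrt w),
\]
and the marginal of $R$ on any $i$ consecutive pieces is at most $e^{ih+w}\nu^{im}$.
\end{lemma}
\begin{proof}
Let $Q_0$ be $\nu^m$ conditioned on $S\ge x$. We claim that
$\E_{Q_0}[S]\le\bar x$. Under $\nu^m$, by symmetry, the partial sums reach
$[x,\infty)$ with probability at most $2\nu^m(S\ge x)$. Given $W\ge r>0$, the
variable $W$ is distributed as $\sqrt{\max\{L,r^2\}+\xi}\le r+\sqrt{L+\xi}$. So,
given that the first passage occurs, its overshoot has mean at most
$\sqrt\beta$. The positive part of the remaining sum has mean at most
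$\sqrt{\beta m}/2$. Hence $\E[(S-x)_+]\le3\sqrt{\beta m}\,\nu^m(S\ge x)$, which
is the claim.

Let $Q=Q_0^M$, and let $\mu_t$ be the conditional mean under $Q$ of coordinate
$t$ given the earlier ones. This conditional law is $\nu$ reweighted by a
nondecreasing function, so $\mu_t\ge0$. Let $\nu_-$ be $\nu$ conditioned on
$(-\infty,-\sqrt w]$. Then $\nu_-\le e^w\nu$, and $\nu_-$ has mean $-a$ for some
$a\ge\sqrt w$.

We define $R$ one coordinate at a time. If there has been no crash before time
$t$, we crash with probability $\pi_t=\mu_t/(a+\mu_t)$, and draw coordinate $t$
from $\nu_-$. With the remaining probability we draw it from its conditional law
under $Q$. After a crash, all further coordinates are drawn independently from
$\nu$. Since $(1-\pi_t)\mu_t=\pi_ta$, the law $R$ is fair. If no crash occurs,
then $S\ge Mx$. By Jensen's inequality, the probability of no crash is
\[
\E_Q\Big[\prod_t(1+\mu_t/a)^{-1}\Big]\ge\E_Q\big[e^{-\sum_t\mu_t/a}\big]
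\ge e^{-\E_Q[S]/a}\ge e^{-M\bar x/\sqrt w}.
\]

Let $n=im$. For $t\le n$, let $f_t\le e^{ih}$ be the density of the first $t$
coordinates under $Q$ with respect to $\nu^t$, and set $\pi_t=0$ where
$f_{t-1}=0$. Under $R$, the first $n$ coordinates have density
\[
f_n\prod_{t\le n}(1-\pi_t)+\sum_{t\le n}f_{t-1}\frac{d\nu_-}{d\nu}(z_t)\,\pi_t\prod_{r<t}(1-\pi_r).
\]
This is a convex combination of numbers bounded by $e^{ih+w}$. The law of any
later $i$ consecutive pieces is a mixture of this law and $\nu^n$, according to
whether a crash has already occurred, so it obeys the same bound.
\end{proof}

\begin{lemma}\label{lem:plateau}
Let $T\ge2k$ and $X>0$, and put $J=\lfloor T/(2k)\rfloor$ and
$h=144X^2/(kJ^2)$. If $h\ge6$ and
\begin{equation}\label{eq:budget}
h+2+\big(1+J^{-2/3}\big)\Big(\tfrac32X\big(1+36\sqrt{\beta/h}\big)\Big)^{2/3}\le\ell,
\end{equation}
then $D\ge X$, and this is witnessed by a locally i.i.d.\ law.
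\end{lemma}
\begin{proof}
Let $x=X/J=\sqrt{kh}/12$. By \lemref{lem:periodic}, we may use
\lemref{lem:crash} with $m=k$ and $\bar x=x(1+36\sqrt{\beta/h})$. Put
$w_j=(3j\bar x/2)^{2/3}$ and $s_j=h+1+w_1+w_j$. By \eqref{eq:budget},
$s_J\le\ell-1$.

Let $R_j$ be the law from \lemref{lem:crash} with $M=1$ and $w=s_{j-1}-h$. Then
$R_j\le e^{s_{j-1}}\nu^k$. Since $w_j\le w_1+w_{j-1}$, we have
$w\ge\max\{1,w_j\}$. Also,
\[
\bar x=\int_{w_{j-1}}^{w_j}\sqrt v\,dv\le(s_j-s_{j-1})\sqrt{w_j}.
\]
Therefore $R_j(S\ge x)\ge e^{-(s_j-s_{j-1})}$, and \lemref{lem:hide} applies
with $P_j=\nu^k$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:rate}]
We have
\begin{equation}\label{eq:error}
\ell^2(\beta+\log T)\le\frac{\beta+\log T}{2\sqrt T}\,(T\ell+\ell^3).
\end{equation}
So \lemref{lem:upper} and \eqref{eq:G} give both $D^2=O(T^2\ell/k)$ and
$D^2=O(T\ell+T\ell^2/k+\ell^3)$. Together these are the upper bound.

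For the lower bound, \lemref{lem:periodic} gives
$D=\Omega(\sqrt{T\ell+T\ell^2/k})$. It remains to show that $D=\Omega(Y)$, where
$Y=\sqrt\ell\min\{\ell,T/\sqrt k\}$. If $T<2k$, then $Y^2\le2T\ell$ and we are
done. Otherwise, take $X=\theta Y$ in \lemref{lem:plateau}, for a small constant
$\theta=\theta(b)$. As $T/(4k)\le J\le T/(2k)$, we have
\[
576\,\theta^2kY^2/T^2\le h\le2304\,\theta^2\ell.
\]
If $h\ge6$, the left side of \eqref{eq:budget} is at most
$2+O(\theta^{2/3}\ell)$. This is at most $\ell$ for small $\theta$, so
$D\ge\theta Y$. If $h<6$, then $Y^2=O(T^2/k)$. Since also $Y^2\le\ell^3$, we get
$Y^4=O(T\ell\cdot T\ell^2/k)$, and the bound from \lemref{lem:periodic} suffices.
\end{proof}

\subsection*{Proof of \thmref{thm:const}}

We use three classical estimates, in which $\eta\in(0,1)$ is fixed.
\begin{enumerate}
\item[(a)] (Moderate deviations, \cite[Thm.~3.7.1]{DZ}.) If $1\ll h\ll m$, then
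$-\log\nu^m(S\ge(1-\eta)\sqrt{2\beta mh})\sim(1-\eta)^2h$.
\item[(b)] (Cram\'er's theorem, \cite[Thm.~2.2.3]{DZ}.) For fixed $a>0$,
$-\log\nu^m(S\ge am)\sim m\Lambda^*(a)$ as $m\to\infty$.
\item[(c)] (Kolmogorov's lower bound, \cite[Lemma~8.1]{LT}.) There are
$h_0,\theta_0>0$, depending only on $\eta$, with the following property. If
$\sigma^2=\sum_ta_t^2$, $h\ge h_0$ and $h\max_ta_t^2\le\theta_0\sigma^2$, then
independent uniform signs satisfy
$\Pr(\sum_t\epsilon_ta_t\ge(1-\eta)\sigma\sqrt{2h})\ge e^{-h}$.
\end{enumerate}

\begin{proof}[Proof of \thmref{thm:const}]
By \eqref{eq:G}, we have $\ell^{3/2}\ll G$ in the first case and
$G\ll\ell^{3/2}$ in the second. By \eqref{eq:error}, the last term in
\lemref{lem:upper} is $o(G+\ell^{3/2})$. That lemma therefore gives all three
upper bounds. For the lower bounds, we fix $\eta\in(0,1)$ and let it tend to $0$
at the end.

\emph{The first case.} Passing to subsequences, we may assume that either
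$\ell\ll k$ or $k=O(\ell)$. If $\ell\ll k$, then $G\sim\sqrt{2\beta T\ell}$, and
by (a) the law $\nu^T$ gives the bound. So suppose that $k=O(\ell)$. The
assumption $\ell\ll\max\{\sqrt T,T/k\}$ then implies $k\ell\ll T$.

Fix an integer $J$, and set
\[
h=\frac{\ell}{J+3},\qquad s_j=(j+2)h,\qquad V_j=V(jh),\qquad
m_j=\Big\lfloor\frac{TV_j}{k(V_1+\cdots+V_J)}\Big\rfloor-1.
\]
By concavity, $V_j/(V_1+\cdots+V_J)\ge J^{-2}$ for $1\le j\le J$, so $h\ll m_j$.
Let $P_j$ be the periodic law on $\R^{km_j}$, and let $R_j$ be $P_j$ conditioned
on $\sum_iA_i^2\ge kV_j$. The conditioning does not affect the signs, so $R_j$
is fair. With $y=y(jh/k)$, we are conditioning on a sum of $k$ standard
exponentials being at least $k(1+y)$. For large $\ell$, this has probability at least
\[
e^{-k(1+y)}\frac{(k(1+y))^{k-1}}{(k-1)!}\ge\frac{e^{-jh}}{e\sqrt k\,(1+y)}\ge e^{-s_{j-1}},
\]
where we used $k!\le e\sqrt k(k/e)^k$ and the fact that $k$ and $y$ are
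$O(\ell)$. Hence $R_j\le e^{s_{j-1}}P_j$.

Under $R_j$, given the $A_i$, the sum $S$ is a weighted sum of signs with
variance $\sigma^2\ge km_jV_j$ and squared weights at most $\sigma^2/m_j$. By
(c), $R_j(S\ge x_j)\ge e^{-h}$ for $x_j=(1-\eta)\sqrt{2hkm_jV_j}$. Now
\lemref{lem:hide} gives
\[
D\ge(1-\eta-o(1))\sqrt{2Th(V_1+\cdots+V_J)}\ge(1-\eta-o(1))\frac{J}{J+3}\,G.
\]
The last step uses
$h\sum_{j=1}^JV_j\ge\int_0^{Jh}V\ge(\frac{J}{J+3})^2\int_0^\ell V$, which holds
because $V$ is positive, increasing and concave. Let $J\to\infty$.

\emph{The second case.} Take $X=\frac23(1-\eta)\ell^{3/2}$ in
\lemref{lem:plateau}. The assumptions force $k\ll T$, so $J\to\infty$. Also,
$h\asymp k\ell^3/T^2=(\ell^2/T)(k\ell/T)$, so $1\ll h\ll\ell$. The left side of
\eqref{eq:budget} is therefore $((1-\eta)^{2/3}+o(1))\ell$, and eventually $D\ge X$.

\emph{The third case.} Here $k\to\infty$, since $T/\sqrt k\ll\ell\le T$. Fix an
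integer $J$, and set
\[
m=\lceil k/J\rceil,\qquad M=\lfloor T/m\rfloor,\qquad h=w=\frac{\ell}{J+4},\qquad
x=(1-\eta)m\gamma(h/m).
\]
Eventually $\nu^m(S\ge x)\ge e^{-h}$. To see this, pass to a subsequence on
which $h/m$ has a limit in $[0,\infty]$. If the limit is $0$, use (a) and
$\gamma(v)\le\sqrt{2\beta v}$. If it is positive and finite, use (b). If it is
infinite, use \eqref{eq:far} and $\gamma(v)\le(1+o(1))\sqrt v$ as $v\to\infty$.
The latter follows from $\lambda W\le\theta W^2+\lambda^2/(4\theta)$ with
$\theta<1$ close to $1$.

Take $R$ from \lemref{lem:crash}, and extend it to $\R^T$ by independent copies
of $W$. Let $Z$ have the fair law $(1-q)\nu^T+qR$, where $q=e^{-(J+3)h}$. Any
$r\le k$ consecutive coordinates meet at most $J+1$ pieces, so their density
with respect to $\nu^r$ lies between $1-q$ and $1+e^{-h}$. The conditional law
of $Z_t$ given $\mathcal G_t$ is thus at most $\kappa\nu$, where
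$\kappa=(1+e^{-h})/(1-q)\to1$. Once $\kappa\le\min\{3/2,e^{\eta/2}\}$, we have
\[
\kappa\min\big\{1/2,\ be^{-a^2/(1-\eta)^2}\big\}\le be^{-a^2}\qquad\text{for all }a>0,
\]
as one sees by treating $a\le1/2$ and $a>1/2$ separately. So $(1-\eta)Z$
satisfies \eqref{eq:window}.

Since $\bar x=O(\sqrt{mh})$, we have $M\bar x/\sqrt h=O(T/\sqrt k)=o(\ell)$.
Hence the sum of $Z$ is at least $Mx$ with probability at least
$\frac12qe^{-o(\ell)}$, which eventually exceeds $e^{-\ell}$. Using $Mm\sim T$
and the concavity of $\gamma$, we obtain
\[
D\ge(1-\eta)Mx\ge\big((1-\eta)^2-o(1)\big)\frac{J}{J+4}\,T\gamma(\ell/k).
\]
Letting $J\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ld}]
We have $p\le e^{-\ell}$ if and only if $D(T,k,\ell)\le\alpha T$. Fix
$\theta>0$, and in the three cases take $\ell=\theta\sqrt{kT}$,
$\ell=\theta T^{2/3}$ and $\ell=\theta k$. These choices fall under the three
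cases of \thmref{thm:const}, which shows that $D/T$ tends to $\theta$,
$\frac23\theta^{3/2}$ and $\gamma(\theta)$, respectively. Now take $\theta$ just
below and just above the value at which the limit equals $\alpha$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{DP} D.~Davis and S.~Power. The sharp one-dimensional convex
sub-Gaussian comparison constant. arXiv:2604.03170, 2026.
\bibitem{DZ} A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{FGL} X.~Fan, I.~Grama and Q.~Liu. Large deviation exponential
inequalities for supermartingales. arXiv:1111.1407, 2011.
\bibitem{KC} E.~M.~Khribch and B.-E.~Ch\'erief-Abdellatif. Convex order under a
tail envelope. arXiv:2612.04017, 2026.
\bibitem{LT} M.~Ledoux and M.~Talagrand.
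\emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LV} E.~Lesigne and D.~Voln\'y. Large deviations for martingales.
\emph{Stochastic Process.\ Appl.}, 96:143--159, 2001.
\bibitem{Rio} E.~Rio. Moment inequalities for sums of dependent random variables
under projective conditions. \emph{J.\ Theoret.\ Probab.}, 22:146--163, 2009.
\bibitem{SSS} J.~P.~Schmidt, A.~Siegel and A.~Srinivasan. Chernoff--Hoeffding
bounds for applications with limited independence.
\emph{SIAM J.\ Discrete Math.}, 8:223--250, 1995.
\bibitem{Sh} O.~Shamir. A variant of Azuma's inequality for martingales with
subgaussian tails. arXiv:1110.2392, 2011.
\end{thebibliography}

\end{document}
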